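# MINIMAX RATES FOR BASELINE EFFECTS IN SINGLE-INDEX MIXED MODELS WITH MANY VISITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when repeated visits improve the root-$n$ rate for baseline coefficients in a single-index model with a random intercept. The index contains one uniformly distributed time-varying covariate and $q$ baseline covariates, and the errors are normal. The unknown link is increasing and Sobolev smooth, and its derivative lies at distance at least $\delta\to0$ from the constants. The number of visits and $1/\delta$ grow at most polynomially in $n$. For every bounded nondegenerate baseline design, we prove minimax lower and upper bounds that agree up to a factor $\log^2n$ in the number of visits. For moderately small $\delta$ we obtain the exact rate, which does not depend on the design. For much smaller $\delta$ the rate depends on the arithmetic of the design. With a binary treatment, no number of visits improves on root-$n$. With continuous covariates, the minimax error drops abruptly at a critical number of visits, whose order we determine. A suitable design with $5q+1$ points has the same critical number and the same rate above it. When $\delta$ is small enough, no design with $5q$ points does as well.

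## 1. Introduction

Suppose that $n$ subjects are each measured $m$ times according to
$$
Y_{ij}=g(T_{ij}+\gamma^Tz_i)+\alpha_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}
$$
The covariate $T_{ij}$ varies between visits and is uniform on $[-3,3]$. The vector $z_i\in R^q$ holds baseline covariates, such as a treatment or a dose. Both $z_i$ and $\gamma$ lie in the unit ball, $\alpha_i$ is a random intercept, and the link $g$ is unknown. After rescaling the link, (1.1) is the single-index mixed model of Pang and Xue (2010), with index vector proportional to $(1,\gamma^T)^T$. They estimate the index at rate $n^{-1/2}$ for fixed $m$. We study how far additional visits can improve this rate.

If $g$ is linear, they cannot improve it: a change in $\gamma$ moves each subject's curve vertically, just as $\alpha_i$ does. Any gain must come from nonlinearity, which we measure by
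$$
\nu(g)=\min_{c}\|g'-c\|_{L^2[-1,1]}.
$$
Put $N=nm$. For a known link with $g'\ge1/2$ and $\nu(g)\ge\delta$, the Fisher information for $\gamma$ is at least of order $n+N\delta^2$. This suggests the rate $(n+N\delta^2)^{-1/2}$ for every nondegenerate baseline design.

We show that this prediction can fail badly, and we find what replaces it. For example, take one baseline covariate, links with two derivatives, and $\delta=1/n$. The information calculation predicts a gain as soon as $m\gg n^2$. The minimax rates are as follows.

- For doses drawn from a density, the error is $n^{-1/2-o(1)}$ when $m\ll n^{7/2}\sqrt{\log n}$. It is $o(n^{-1})$ when $m\gg n^{7/2}\sqrt{\log n}$.
- For equal groups with doses $0,1/\sqrt2,1$, the rate is $n^{-1/2}$ when $m=O(n^4)$. It is $o(n^{-3/2})$ when $m\gg n^4\log^2n$.
- For equal groups with doses $0,1/2,1$, the rate is $n^{-1/2}$ for every $m$.

Longitudinal single-index models have also been studied by Jiang and Wang (2011) and by Chen, Li, Liang and Wang (2015), who treat both sparse and dense data. Shifts between curves of unknown shape were estimated by Härdle and Marron (1990), Gamboa, Loubes and Maza (2007) and Vimond (2010). Dalalyan, Golubev and Tsybakov (2006) computed the second-order cost of not knowing the shape. In these papers the shape does not degenerate as the sample grows. Andrews and Cheng (2012) analyse weak identification in parametric models. To our knowledge, minimax rates have not been obtained when an unknown link approaches the linear functions in the presence of a random intercept.

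Several of our ingredients have precedents. Ambiguity and threshold effects are familiar in time-delay estimation with a given signal spectrum (Weiss and Weinstein, 1983). Spreading a signal over many frequencies is the standard lower-bound device in nonparametric testing (Ingster and Suslina, 2003). Diophantine approximation governs boxcar deconvolution with known kernels (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006). Bezout identities are used to invert systems of convolutions (Casey and Walnut, 1994), and our main technical step is a localized identity of this kind, with norm bounds valid for every design. The idea of inverting tests that remain valid under weak identification goes back to Anderson and Rubin (1949).

Section 2 constructs the estimators and Section 3 states the bounds. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Estimation method

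Let the integer $s\ge2$ be the smoothness of the link, and put
$$
K=\lceil\delta^{-1/(s-1)}\rceil,\qquad \mathcal E=N\delta^2/K^2,\qquad
\psi(t)=1-\Big|\frac1n\sum_{i=1}^ne^{\mathrm it^Tz_i}\Big|^2. \tag{2.1}
$$
Up to constants, $K$ is the highest frequency at which a nonlinearity of size $\delta$ can oscillate, and $\mathcal E$ is the total signal-to-noise ratio of such an oscillation. We write $\|\cdot\|$ for the $L^2$ norm. The constants $\lambda,a_0,C_0,C_1,C_2$ below are large, $\lambda$ is an integer, and $\eta$ is small. They are chosen in the Appendix.

### 2.1 Initial estimator, contrasts and templates

Fix a smooth function $0\le\chi\le1$ that equals one on $[-3/2,3/2]$ and vanishes outside $[-2,2]$. The initial estimator $\hat\gamma_0$ minimizes $|U_0(b)|$ over $|b|\le1$, where
$$
U_0(b)=\frac6n\sum_{i=1}^n(z_i-\bar z)Y_{i1}\chi(T_{i1}+b^Tz_i).
$$

The later steps are needed only when $m$ is large. From the remaining visits, form four disjoint groups, each consisting of $m'=\lfloor(m-1)/8\rfloor$ disjoint pairs. Let $\varphi=(\varphi_1,\dots,\varphi_n)$ be bounded functions supported in $[-2,2]$, each with integral zero. For $r=1,\dots,4$, define
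$$
S_r(b,\varphi)=\frac6{nm'}\sum_{i=1}^n\ \sum_{(j,j')\text{ in group }r}(Y_{ij}-Y_{ij'})\varphi_i(T_{ij}+b^Tz_i).
$$
The intercepts cancel, so the four groups are independent of each other and of $\hat\gamma_0$. For $|b|\le1$,
$$
ES_r(b,\varphi)=\frac1n\sum_{i=1}^n\int\varphi_i(u)\,g\{u+(\gamma-b)^Tz_i\}\,du. \tag{2.2}
$$
If $\sum_i\varphi_i=0$, this mean vanishes at $b=\gamma$ for every link. We write $\|\varphi\|^2=n^{-1}\sum_i\|\varphi_i\|^2$ and $\|\varphi\|_\infty=\max_i\|\varphi_i\|_\infty$. A single function in place of $\varphi$ means that all subjects use that function.

Divide $[-1,1]$ into $J=\lambda K$ equal cells. In the middle third of cell $l$, place a rescaled copy $B_l$ of a fixed smooth nonnegative bump, with $\|B_l\|=1$. Let
$$
\mathcal F=\Big\{\sum_la_lB_l:\ \sum_la_l=0\Big\},
$$
and let $\Pi$ be the orthogonal projection onto $\mathcal F$. The *template* $F_{r,b}\in\mathcal F$ is defined by
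$$
\int F_{r,b}\,G=-S_r(b,G')\qquad\text{for all }G\in\mathcal F. \tag{2.3}
$$
When $b$ is near $\gamma$, it estimates $\Pi g'$.

### 2.2 Elimination of distant candidates

Put $R=18\lceil C_0\log n\rceil$ and $l_0=\lceil J/R\rceil$. For $\Delta\ne0$ and integers $|l|\le l_0$, let
$$
w_l=\sup_{|\omega-lR|\le2R,\ \omega\ne0}\frac{\omega^2}{K^2\psi(\omega\Delta)},\qquad
W=R\min\Big\{\log n\sum_lw_l,\ \Big(l_0\sum_lw_l^2\Big)^{1/2}\Big\}.
$$
Call $\Delta$ *resolvable* if $0<|\Delta|\le2a_0n^{-1/2}$ and
$$
\mathcal E\ge C_1\Big\{\log n\,\max_lw_l+(W\log n)^{1/2}\Big\}. \tag{2.4}
$$
For each resolvable $\Delta$, Lemma 2 constructs kernels $\kappa_1,\dots,\kappa_n$ that sum to zero. After they are shifted by $\Delta^Tz_i$, their average acts as a differentiating filter.

Take an $N^{-1}$-net of the unit ball with $O(N^q)$ points. For net points $b,b'$ such that $\Delta=b'-b$ is resolvable, set
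$$
\varphi_i^{b,b'}=\big\{\chi\cdot(\kappa_i*F_{1,b'}^{(-1)})\big\}', \tag{2.5}
$$
where $F^{(-1)}$ denotes the compactly supported primitive of $F$. Reject $b$ if, for some such $b'$, the functions $\varphi=\varphi^{b,b'}$ satisfy
$$
|S_2(b,\varphi)|>\tau(\varphi):=C_2\Big\{\|\varphi\|\sqrt{\frac{\log n}N}+\|\varphi\|_\infty\frac{\log n}N\Big\}.
$$
Let $\hat\gamma_1$ be the first unrejected net point within $a_0n^{-1/2}$ of $\hat\gamma_0$. If there is none, put $\hat\gamma_1=\hat\gamma_0$.

### 2.3 Local refinement

Start from $\tilde\gamma=\hat\gamma_0$ or $\tilde\gamma=\hat\gamma_1$, and define, coordinate by coordinate,
$$
U(b)=S_4\big(b,\{(z_i-\bar z)F_{3,\tilde\gamma}\}_{i\le n}\big).
$$
The refined estimator $\hat\gamma$ minimizes $|U(b)|$ subject to $|b|\le1$ and $|b-\tilde\gamma|\le\eta/(2K)$.

## 3. Main Results

We let $n\to\infty$. The design, $m$ and $\delta$ may depend on $n$, while $q$, $s$ and the positive constants $v,M,B,\sigma_\alpha^2,\sigma_\varepsilon^2$ are fixed. The conditions are as follows.

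**(C1)** The $T_{ij}$ are independent and uniform on $[-3,3]$. The $z_i$ are nonrandom, $|z_i|\le1$, and the smallest eigenvalue of $n^{-1}\sum_i(z_i-\bar z)(z_i-\bar z)^T$ is at least $v$.

**(C2)** The variables $\alpha_i\sim N(0,\sigma_\alpha^2)$ and $\varepsilon_{ij}\sim N(0,\sigma_\varepsilon^2)$ are mutually independent and independent of the $T_{ij}$.

**(C3)** $|\gamma|\le1$, and $g$ belongs to
$$
\mathcal G(\delta)=\big\{g:\ \|g-\mathrm{id}\|_{H^s[-4,4]}\le M,\ \ g'\ge1/2,\ \ \nu(g)\ge\delta\big\},
$$
where $\mathrm{id}(u)=u$ and $H^s$ is the $L^2$ Sobolev space.

**(C4)** $\delta\to0$, $\delta\ge n^{-B}$ and $m\le n^B$.

**Remark 1.** The class in (C3) bounds the nonlinearity only from below, so it also contains links far from linear. Normality is used for the lower bounds. The upper bounds need only centered intercepts with bounded variance and centered errors with bounded sub-Gaussian norm.

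Call $r_n$ a *lower rate* if, for some $c>0$,
$$
\liminf_n\ \inf_{\hat\gamma}\ \sup_{\gamma,g}P(|\hat\gamma-\gamma|\ge cr_n)>0,
$$
where the supremum is over (C3). Call it *attainable* if, for every $\epsilon>0$, there are a constant $C$ and estimators with $\limsup_n\sup_{\gamma,g}P(|\hat\gamma-\gamma|>Cr_n)\le\epsilon$. A *minimax rate* has both properties.

For $\Delta\in R^q$ and integers $K<k\le2K$, put $\psi_k(\Delta)=\min_{k-1\le\omega\le k}\psi(\omega\Delta)$. With $1/0=\infty$, define
$$
\Gamma(\Delta)=\max_k\frac1{\psi_k(\Delta)}+\Big\{\sum_k\frac1{\psi_k(\Delta)}\Big\}^{1/2},\qquad
r_a(x)=\sup\big\{|\Delta|:\ |\Delta|\le an^{-1/2},\ a\Gamma(\Delta)\ge x\big\}. \tag{3.1}
$$
The first two theorems apply to every design. They identify $\Gamma(\Delta)$ as the signal-to-noise ratio needed to exclude a displacement of the order of $\Delta$.

**Theorem 1.** *Under (C1)–(C4), $r_a(\mathcal E)$ is a lower rate for every fixed $a\ge1$. The restriction $m\le n^B$ is not needed.*

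**Theorem 2.** *Under (C1)–(C4), for every $\epsilon>0$ there are a constant $a\ge1$ and estimators $\hat\gamma$ such that*
$$
\limsup_n\ \sup_{\gamma,g}P\big\{|\hat\gamma-\gamma|>a\,r_a(\mathcal E/\log^2n)\big\}\le\epsilon.
$$

Since $\mathcal E$ is proportional to $m$, the two bounds differ by a factor $\log^2n$ in the number of visits. We now make them explicit and remove this factor in the main cases. Put
$$
\rho_0=\frac1{\delta\sqrt N}+\frac{K^{3/2}}{N\delta^2}=\frac1K\Big(\frac1{\sqrt{\mathcal E}}+\frac{\sqrt K}{\mathcal E}\Big),\qquad
\rho=\min(n^{-1/2},\rho_0). \tag{3.2}
$$

**Theorem 3.** *Under (C1)–(C4), $\rho$ is a lower rate. If $K=o(\sqrt n)$, it is the minimax rate.*

Thus the rate suggested by the Fisher information is unattainable whenever $n\ll N\delta^2\ll K^3$.

When $K\ge\sqrt n$, a root-$n$ neighbourhood can contain about $Q=K/\sqrt n$ oscillations of the link. For $D>0$, say that the design has *type $D$* if, for some $c>0$ and all large $n$,
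$$
\psi(t)\ge c|t|^{-2/D}\qquad\text{for }1\le|t|\le K.
$$

**Theorem 4.** *Assume (C1)–(C4) and $K\ge\sqrt n$.*

*(i) If $\mathcal E=O(\sqrt K)$, the minimax rate is $n^{-1/2}$. If $\mathcal E=o(\sqrt{K\log n})$, then $n^{-1/2-\epsilon}$ is a lower rate for every $\epsilon>0$.*

*(ii) If the design has type 4 and $\mathcal E/\sqrt{K\log n}\to\infty$, the minimax rate is $\rho$, and $\rho=o(1/K)$.*

*(iii) The conclusion of (ii) also holds if the design has type $D\ge1$ and $\mathcal E/\{(\sqrt K+Q^{2/D})\log^2n\}\to\infty$.*

Suppose that $Q$ is at least a positive power of $n$ and the design has type 4. By (i) and (ii), the minimax error then falls by a power of $n$ as the number of visits passes the order
$$
m^*=n^{-1}K^{2s+1/2}\sqrt{\log n}.
$$
The next theorem shows that a discrete design can delay this fall or prevent it.

**Theorem 5.** *Assume (C1)–(C4) and $Q\to\infty$. Fix an integer $L\ge q+2$ and put $D=(L-q-1)/q$.*

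*(i) If one coordinate of the $z_i$ takes its values in a fixed arithmetic progression, the minimax rate is $n^{-1/2}$. This holds without any restriction on $m$.*

*(ii) If the design has at most $L$ distinct points and $\mathcal E=O(Q^{2/D})$, then $1/K$ is a lower rate. If the design also has type $D$, the minimax rate is $n^{-1/2}$.*

*(iii) There is a fixed set of at most $L$ points on which balanced allocation gives a design of type $D$. A sample from a fixed density on the unit ball almost surely has type 4. Both designs satisfy (C1) for some $v>0$ and all large $n$.*

For the finite designs in (iii) with $L\ge2q+1$, the critical value of $\mathcal E$ is therefore $\sqrt K+Q^{2/D}$, up to a factor $\log^2n$. The second term is the larger one exactly when $K^{4-D}>n^2$. For one covariate with three, four or five levels, this means $K>n^{2/3}$, $K>n$ or $K>n^2$, respectively. With six levels it never happens.

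**Corollary 1.** *Assume (C1)–(C4) and $Q\to\infty$. Some design on a fixed set of at most $5q+1$ points has minimax rate $\rho$ whenever $m/m^*\to\infty$. Suppose next that $K\ge n^{2q+\epsilon}$ for some $\epsilon>0$ and that $\mathcal E\asymp Q^{2q/(4q-1)}$. Then there is $c>0$ such that $m/m^*\ge n^c$ for large $n$, and yet $n^c\rho$ is a lower rate for every design with at most $5q$ points, even if those points depend on $n$.*

## 4. Concluding remarks

Repeated visits can improve the root-$n$ rate for baseline effects, but the Fisher information does not determine the gain. An unknown link can spread its nonlinearity over many weak frequencies. It can also concentrate it at a frequency for which the baseline shifts are nearly whole periods. These possibilities give the two terms of $\Gamma$, and Theorem 2 shows that they are the only obstructions, up to logarithmic factors.

The upper bounds are proved for one time-varying covariate with a known uniform distribution. The estimators use $\delta$, $s$ and the constants in the conditions, and we do not address adaptation to them. The general bounds, and the thresholds for designs with few points, retain a logarithmic gap. The arithmetic effects concern very dense data, with $m$ much larger than $n$. The lower bounds carry over to any larger model that contains (1.1).

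## Appendix

Constants $c,C>0$ do not depend on $n$, and all stochastic bounds are uniform over (C3). Statements are for large $n$. We write $\nu=\nu(g)$ and $f^\wedge(\omega)=\int f(u)e^{-\mathrm i\omega u}du$.

Let $d_{ij}=z_i-z_j$, and let $\langle\cdot\rangle$ denote the average over the $n^2$ ordered pairs of subjects. Then
$$
\psi(t)=\langle1-\cos(t^Td)\rangle=\tfrac12\langle|e^{\mathrm it^Td}-1|^2\rangle.
$$
It follows that $\sqrt\psi$ is even and subadditive, and that
$$
\psi(t)\le\min(1,|t|^2),\qquad \psi(t)\ge c|t|^2\ \text{ for }|t|\le1. \tag{A.1}
$$
In particular, $\Gamma\ge\sqrt K$ and $\Gamma(\Delta)\ge(2K|\Delta|)^{-2}+\sqrt K/(2K|\Delta|)$. If $|\Delta|=\rho/4$, then $2K|\Delta|\le\max(\mathcal E^{-1/2},\sqrt K/\mathcal E)$, so $\Gamma(\Delta)\ge\mathcal E$. Hence
$$
r_1(\mathcal E)\ge\rho/4. \tag{A.2}
$$

### A.1 Lemmas on the estimators

Given the covariates, the differences $Y_{ij}-Y_{ij'}$ have bounded sub-Gaussian norm. Therefore $\operatorname{var}S_r(b,\varphi)\le C\|\varphi\|^2/N$. By Bernstein's inequality, with probability at least $1-4e^{-x}$,
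$$
|S_r(b,\varphi)-ES_r(b,\varphi)|\le C\big(\|\varphi\|\sqrt{x/N}+\|\varphi\|_\infty x/N\big). \tag{A.3}
$$
Write a template as $F_{r,b}=\bar F+\xi$, where $\bar F$ is its mean. Every $G\in\mathcal F$ satisfies $\|G^{(j)}\|\le C_jK^j\|G\|$. Thus (2.2) and (2.3) give, for every $h\in L^2[-1,1]$,
$$
\bar F=\Pi\Big[\frac1n\sum_ig'\{\cdot+(\gamma-b)^Tz_i\}\Big],\qquad
E\Big|\int\xi h\Big|^2\le\frac{CK^2}N\|\Pi h\|^2,\qquad
E\|\xi\|^2\le\frac{CK^3}N. \tag{A.4}
$$

Extend $g$ from $[-4,4]$ to the real line, with $H^s$ norm at most $C$. Call a real function $h$ *close* if $\|\Pi(h-g')\|\le\|\Pi g'\|/4$.

**Lemma 1.** *One can choose $\lambda$, and then $\eta$, so that the following hold.*

*(a) $\|g''\|_{L^2[-1,1]}\le CK\nu$ and $c\nu\le\|\Pi g'\|\le\nu$.*

*(b) Every average of translates $g'(\cdot+y)$ with $|y|\le\eta/K$ is close. So is $\Lambda g'$, for any even Fourier multiplier $0\le\Lambda\le1$ that equals one on $[-J,J]$.*

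*(c) If $h_1$ and $h_2$ are close, then $\int(\Pi h_1)h_2\ge c\nu^2$.*

*Proof.* The Sobolev interpolation inequality on $[-1,1]$ gives
$$
\|g''\|\le C\big(K\nu+K^{2-s}\|g^{(s)}\|\big)\le CK\nu,
$$
because $K^{1-s}\le\delta\le\nu$. Let $\bar h$ be the step function whose value on cell $l$ is the $B_l$-weighted average of $g'$. For large $\lambda$,
$$
\|g'-\bar h\|\le(2/J)\|g''\|\le\nu/2.
$$
Also $\|\Pi g'\|=c_B\min_c\|\bar h-c\|$, where $c_B>0$ depends only on the shape of the bump. Since $\Pi$ annihilates constants, this proves (a), with constants independent of $\lambda$.

The bumps stay at distance at least $2/(3J)$ from $\pm1$. Hence, for small $\eta$ and $|y|\le\eta/K$,
$$
\|\Pi\{g'(\cdot+y)-g'\}\|\le|y|\,\|g''\|_{L^2[-1,1]}\le C\eta\nu.
$$
By Plancherel's identity, $\|\Lambda g'-g'\|\le CJ^{1-s}\le C\nu/\lambda$, with $C$ independent of $\lambda$. These bounds and (a) give (b). Finally, $\int(\Pi h_1)h_2\ge(7/16)\|\Pi g'\|^2$, which gives (c). ∎

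**Lemma 2.** *Let $K\ge n^{1/4}$ and let $C_0$ be large. There are functions $\zeta_l\ge0$, $|l|\le l_0$, supported in $[lR-R,lR+R]$ and with integral $R$, such that $\Lambda=\sum_l\zeta_l$ is a multiplier as in Lemma 1(b). They do not depend on $\Delta$. For every resolvable $\Delta$ there are kernels $\kappa_i$ whose transforms $c_i=\kappa_i^\wedge$ satisfy*
$$
\sum_ic_i=0,\qquad
\frac1n\sum_ic_i(\omega)e^{-\mathrm i\omega\Delta^Tz_i}=-\mathrm i\omega\Lambda(\omega),\qquad
\frac1n\sum_i|c_i|^2\le CK^2\sum_lw_l\zeta_l. \tag{A.5}
$$
*The restriction of each $\kappa_i$ to $\{|u|\ge1/2\}$ has $L^1$ and $L^2$ norms at most $N^{-2}$.*

*Proof.* We first solve the equations on each complex disc $|\omega-lR|\le2R$. Choose integers $k_{ij}$ such that
$$
\vartheta_{ij}(\omega)=\omega\Delta^Td_{ij}-2\pi k_{ij}
$$
lies in $[-\pi,\pi]$ at $\omega=lR$. Since $R|\Delta|\to0$, we have $|\vartheta_{ij}|\le\pi+1$ on the disc. We claim that there are analytic functions $a_{ij}$ on the disc with
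$$
\langle a(\omega)\vartheta(\omega)\rangle=\omega,\qquad \langle|a(\omega)|^2\rangle\le CK^2w_l. \tag{A.6}
$$

If $|l|\le4$, all $k_{ij}$ vanish, and we take $a_{ij}=\Delta^Td_{ij}/\langle(\Delta^Td)^2\rangle$. The bound follows from $2\psi(\omega\Delta)\le\omega^2\langle(\Delta^Td)^2\rangle$ for real $\omega$.

If $|l|\ge5$, let $\omega_*$ minimize $\langle\vartheta(\omega)^2\rangle$ over the real diameter of the disc, and put $\vartheta^*=\vartheta(\omega_*)$. This is the point of least norm on a line segment. By convexity, on the whole disc,
$$
\operatorname{Re}\langle\vartheta^*\vartheta(\omega)\rangle=\langle\vartheta^*\vartheta(\operatorname{Re}\omega)\rangle\ge\langle\vartheta^{*2}\rangle\ge2\psi(\omega_*\Delta)>0.
$$
Take $a_{ij}=\omega\vartheta^*_{ij}/\langle\vartheta^*\vartheta(\omega)\rangle$. Since $|\omega|\le3|\omega_*|$ on the disc, (A.6) holds.

Now set
$$
b_{ij}=-\mathrm i\,a_{ij}\,e^{\mathrm i\omega\Delta^Tz_j}\frac{\vartheta_{ij}}{e^{-\mathrm i\vartheta_{ij}}-1},\qquad
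c_{il}=\frac1n\sum_j(b_{ij}-b_{ji}).
$$
The function $x/(e^{-\mathrm ix}-1)$ is analytic and bounded on $|x|\le\pi+1$. Hence the $c_{il}$ are analytic, $\sum_ic_{il}=0$, and $n^{-1}\sum_i|c_{il}|^2\le CK^2w_l$. Moreover,
$$
\frac1n\sum_ic_{il}e^{-\mathrm i\omega\Delta^Tz_i}
=\big\langle b_{ij}(e^{-\mathrm i\omega\Delta^Tz_i}-e^{-\mathrm i\omega\Delta^Tz_j})\big\rangle
=-\mathrm i\langle a\vartheta\rangle=-\mathrm i\omega.
$$

We join these solutions using cutoffs built by repeated convolution, as in Hörmander (1983, Chapter 1). Put $A=R/18$. Let $\zeta$ be the indicator of $[-R/2,R/2]$ convolved with $A$ centered uniform densities of width $R/A$. Its translates by multiples of $R$ sum to one, and $|\zeta^{(j)}|\le(2A/R)^j$ for $j\le A$. Set $\zeta_l=\zeta(\cdot-lR)$ and $c_i=\sum_l\zeta_lc_{il}$. This gives (A.5), the last part by convexity.

By (2.4), $K^2w_l\le N$, so $|c_{il}|\le C\sqrt{nN}$ on the disc. Cauchy's estimates and Leibniz's rule give
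$$
|(\zeta_lc_{il})^{(A)}|\le C\sqrt{nN}\,(3A/R)^A.
$$
Integrating by parts $A$ times yields $|\kappa_i(u)|\le CK\sqrt{nN}\,(6|u|)^{-A}$. By (C4), the tail bound follows when $C_0$ is large. ∎

**Lemma 3.** *(a) $\hat\gamma_0-\gamma=O_P(n^{-1/2})$ for every $m$.*

*(b) Let $m\ge9$ and $\mathcal E\to\infty$. On the event $|\tilde\gamma-\gamma|\le\eta/(2K)$, the refined estimator satisfies $\hat\gamma-\gamma=O_P(\rho_0)$.*

*Proof.* Suppose that $\Phi'\ge\beta>0$ on $[-|x|,|x|]$. Then
$$
\Big|\frac1n\sum_i(z_i-\bar z)\Phi(x^Tz_i)\Big|\ge\beta v|x|. \tag{A.7}
$$
Indeed, the inner product of this vector with $x$ equals $\frac12\langle(x^Td_{ij})\{\Phi(x^Tz_i)-\Phi(x^Tz_j)\}\rangle$, which is at least $\beta v|x|^2$. The vector vanishes at $x=0$.

(a) The mean of $U_0(b)$ has this form, with $x=\gamma-b$ and $\Phi(y)=\int\chi(u)g(u+y)du$. Here $\Phi'\ge3/2$ on $[-2,2]$. The centered process and its derivatives of any fixed order have second moments $O(1/n)$. Sobolev's inequality in $b$ gives $\sup_{|b|\le1}|U_0-EU_0|=O_P(n^{-1/2})$. Now use $|U_0(\hat\gamma_0)|\le|U_0(\gamma)|$ and (A.7).

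(b) Condition on $\tilde\gamma$, and write $F=F_{3,\tilde\gamma}=\bar F+\xi$. Given $F$, the mean of $U(b)$ has the same form, with
$$
\Phi'(y)=\int\bar F\,g'(\cdot+y)+\int\xi\,g'(\cdot+y).
$$
For $|y|\le\eta/K$, the first term is at least $c\nu^2$, by Lemma 1. By (A.4) and Lemma 1, the second term has second moment at most $CK^2\nu^2/N$, and its derivative in $y$ has second moment at most $CK^4\nu^2/N$. Its supremum over $|y|\le\eta/K$ is therefore
$$
O_P(K\nu/\sqrt N)=O_P(\nu^2/\sqrt{\mathcal E}).
$$
Thus $\Phi'\ge c\nu^2$ on this interval with probability tending to one.

Given $F$, the derivatives of order $j$ of the centered process $U$ have second moments at most $C_jK^{2j}\|F\|^2/N$. Sobolev's inequality on a ball of radius $\eta/(2K)$ bounds its supremum by $O_P(\|F\|/\sqrt N)$. Also $\|F\|=O_P(\nu+\sqrt{K^3/N})$. Since $|U(\hat\gamma)|\le|U(\gamma)|$, (A.7) gives
$$
|\hat\gamma-\gamma|=O_P\Big(\frac1{\nu\sqrt N}+\frac{K^{3/2}}{N\nu^2}\Big)=O_P(\rho_0).\qquad∎
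$$

**Lemma 4.** *Let $K\ge n^{1/4}$, $\mathcal E\ge\log n$ and $m\delta^2\ge1$. Let $b_0$ be a net point nearest to $\gamma$. Given $\epsilon>0$, one can choose $a_0,C_1,C_2$ so that, with probability at least $1-\epsilon$, the vector $b_0-\hat\gamma_1$ has length at most $2a_0n^{-1/2}$ and is not resolvable.*

*Proof.* The hypotheses imply $m\ge K\log n$, $N\ge K^4/4$ and $\nu^2\ge1/N$. By Lemma 3(a), we can choose $a_0$ so that $|b_0-\hat\gamma_0|\le a_0n^{-1/2}$ with probability at least $1-\epsilon/3$. It remains to show that $b_0$ is retained and that every $b$ with $b_0-b$ resolvable is rejected.

*Step 1: retention.* Let $\mu(b,\varphi)$ be the right side of (2.2) with $b_0$ in place of $\gamma$. Since $g$ is Lipschitz, this replacement changes it by at most $C\|\varphi\|/N$. Condition on group 1 and apply (A.3) to the polynomially many pairs of net points. For large $C_2$, with probability tending to one, all the tests satisfy
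$$
|S_2(b,\varphi)-\mu(b,\varphi)|\le\tau(\varphi).
$$
The functions (2.5) sum to zero, so $\mu(b_0,\varphi)=0$ and $b_0$ is retained. Any $b$ with $|\mu(b,\varphi^{b,b_0})|>2\tau(\varphi^{b,b_0})$ is rejected.

*Step 2: the mean.* Write $F=F_{1,b_0}=\bar F+\xi$. By (A.4) and Lemma 1, with probability tending to one,
$$
\|F\|\le C,\qquad \int F\,\Lambda g'\ge c\nu^2.
$$
This event does not depend on $b$. Let $\Delta=b_0-b$ be resolvable and put $\varphi=\varphi^{b,b_0}$. The difference
$$
\varphi_i-\kappa_i*F=\chi'\,(\kappa_i*F^{(-1)})-(1-\chi)(\kappa_i*F)
$$
vanishes on $[-3/2,3/2]$. Elsewhere it involves $\kappa_i$ only on $\{|u|\ge1/2\}$. By Lemma 2 and Young's inequality, its $L^2$ and supremum norms are $O(N^{-2})$. The second identity in (A.5) therefore gives
$$
\mu(b,\varphi)=-\int g\,(\Lambda F)'+O(N^{-2})=\int F\,\Lambda g'+O(N^{-2}).
$$
Hence $|\mu(b,\varphi)|\ge c\nu^2$ for all such $b$.

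*Step 3: the critical value.* The function $G=\Pi e^{-\mathrm i\omega\,\cdot}$ satisfies $\|G'\|_\infty\le CK$. By (2.3) and Hoeffding's inequality, $\xi^\wedge(\omega)$ has sub-Gaussian norm at most $CK/\sqrt N$. Put $\Xi_l=\int\zeta_l|\xi^\wedge|^2$. Minkowski's inequality gives $(E\Xi_l^r)^{1/r}\le CrRK^2/N$ for all $r\ge1$. So, with probability at least $1-\epsilon/3$,
$$
\max_l\Xi_l\le C\frac{RK^2}N\log n,\qquad \sum_l\Xi_l^2\le Cl_0\Big(\frac{RK^2}N\Big)^2,
$$
where $C$ may depend on $\epsilon$. On this event, $\sum_lw_l\Xi_l\le CK^2W/N$ for every $\Delta$. By Plancherel's identity and (A.5),
$$
\Sigma^2:=\frac1n\sum_i\|\kappa_i*F\|^2\le CK^2\Big(\nu^2\max_lw_l+\frac{K^2W}N\Big).
$$
Each $\kappa_i*F$ has spectrum in $[-2J,2J]$, so its supremum norm is at most $C\sqrt{nK}\,\Sigma$. Since $nK\log n\le N$ and $K^2/N\le\nu^2/\mathcal E$,
$$
\tau(\varphi)\le C\Sigma\sqrt{\frac{\log n}N}+O(N^{-2})
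\le C\nu^2\Big(\frac{\log n\,\max_lw_l}{\mathcal E}+\frac{W\log n}{\mathcal E^2}\Big)^{1/2}+O(N^{-2}).
$$
By (2.4), this is less than $|\mu(b,\varphi)|/2$ when $C_1$ is large. ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** We use two inequalities. First, suppose that a bounded number of the frequencies $\omega_k$ lie in any unit interval, and that $I$ is an interval of bounded length. Then
$$
\int_I\Big|\sum_ka_ke^{\mathrm i\omega_ku}\Big|^2du\le C\sum_k|a_k|^2. \tag{A.8}
$$
To see this, majorize the indicator of $I$ by a Gaussian function. The resulting Gram matrix has bounded absolute row sums.

Second, let $V$ be the $N\times N$ covariance matrix of $(\alpha_i+\varepsilon_{ij})$. If $\Sigma_0,\Sigma_1\succeq V$, then
$$
\mathrm{KL}\{N(\mu_1,\Sigma_1),N(\mu_0,\Sigma_0)\}\le\tfrac12(\mu_1-\mu_0)^TV^{-1}(\mu_1-\mu_0)+\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\sigma_\varepsilon^4}. \tag{A.9}
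$$
Indeed, the covariance part is at most its symmetrization, which equals $\frac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}$. Note also that the vector $x$ with entries $x_{ij}=\gamma^Tz_i$ satisfies $x^TV^{-1}x\le n|\gamma|^2/\sigma_\alpha^2$.

Choose $\Delta$ with $r_a(\mathcal E)/2\le|\Delta|\le an^{-1/2}$ and $\mathcal E\le a\Gamma(\Delta)$. Write $\psi_k=\psi_k(\Delta)$. For a large constant $\ell$, we compare $\gamma=0$ with $\gamma_1=\ell\Delta$. Choose $\omega_k\in[(k-1)/\ell,k/\ell]$ with $\psi(\omega_k\gamma_1)=\psi_k$, and put $\theta=2\ell\delta/K$. Then
$$
\omega_k\to\infty,\qquad 2\delta\le\theta\omega_k\le4\delta,\qquad \theta\omega_k^s\le C/\ell,\qquad N\theta^2=4\ell^2\mathcal E, \tag{A.10}
$$
where $C$ does not depend on $\ell$. Let $H=\sum_k\psi_k^{-1}$, so that $H\ge K$.

*Case 1: $\max_k\psi_k^{-1}\ge\sqrt H$.* Take $k$ with the smallest $\psi_k$, so that $\mathcal E\psi_k\le2a$. Consider the links
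$$
g_\phi(u)=u+\theta\cos(\omega_ku+\phi).
$$
By (A.10), they belong to $\mathcal G(\delta)$ when $\ell$ is large. Let $\phi$ be an argument of $\sum_ie^{\mathrm i\omega_k\gamma_1^Tz_i}$. Then
$$
\frac1n\sum_i\big|e^{\mathrm i\omega_k\gamma_1^Tz_i}-e^{\mathrm i\phi}\big|^2=2\big(1-\sqrt{1-\psi_k}\big)\le2\psi_k.
$$
By (A.9), the divergence between the parameters $(\gamma_1,g_0)$ and $(0,g_\phi)$ is at most $C(n|\gamma_1|^2+N\theta^2\psi_k)\le C$.

*Case 2: $\max_k\psi_k^{-1}<\sqrt H$.* Now $\mathcal E\le2a\sqrt H$. The weights $p_k=1/(H\psi_k)$ sum to one, and $\max_kp_k\le K^{-1/2}\to0$. Under both hypotheses, use the random link $g=\mathrm{id}+f$ with
$$
f(u)=\theta\sum_k\sqrt{p_k}\,(G_k\cos\omega_ku+G_k'\sin\omega_ku), \tag{A.11}
$$
where the $G_k,G_k'$ are independent standard normal variables.

Both $\nu(g)^2$ and $\|f\|_{H^s[-4,4]}^2$ are nonnegative Gaussian quadratic forms. Their means satisfy
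$$
E\nu(g)^2=2\theta^2\sum_kp_k\omega_k^2\Big(1-\frac{\sin^2\omega_k}{\omega_k^2}\Big)\ge4\delta^2,\qquad
E\|f\|_{H^s}^2\le C/\ell^2.
$$
By (A.8), their matrices have operator norms $O(\delta^2\max_kp_k)$ and $O(\max_kp_k)$, respectively. The variance of such a form is at most twice the product of its mean and its operator norm. Chebyshev's inequality and the bound $\|f'\|_\infty\le C\|f\|_{H^s}$ now show that, for large $\ell$, the link lies in $\mathcal G(\delta)$ with probability tending to one.

Given the covariates, both mixtures are normal, with covariance matrices dominating $V$. These matrices agree within each subject. For visits with covariates $T,T'$ of different subjects $i,j$, their entries differ by
$$
\theta^2\operatorname{Re}\sum_kp_ke^{\mathrm i\omega_k(T-T')}\big(e^{\mathrm i\omega_k\gamma_1^Td_{ij}}-1\big).
$$
Apply (A.8) in the variable $T$ and average over pairs of subjects. This gives
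$$
E\|\Sigma_1-\Sigma_0\|_F^2\le CN^2\theta^4\sum_kp_k^2\psi_k\le C\mathcal E^2/H\le C.
$$
By (A.9), the divergence is again bounded.

In either case, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Restricting the prior to $\mathcal G(\delta)$ changes them by $o(1)$. Every estimator therefore errs by at least $|\gamma_1|/2$ with probability bounded away from zero, at some parameter satisfying (C3). ∎

**Proof of Theorem 3.** The lower bound follows from Theorem 1 and (A.2). Suppose that $K=o(\sqrt n)$. If $\rho_0\ge n^{-1/2}$, use $\hat\gamma_0$. Otherwise $m\delta^2>1$ and $\mathcal E\ge n/K^2\to\infty$. By Lemma 3(a), $|\hat\gamma_0-\gamma|\le\eta/(2K)$ with probability tending to one. Lemma 3(b) then gives the rate $\rho_0$. ∎

**Proof of Theorem 2.** If $K<n^{1/4}$, use Theorem 3 and (A.2). If $m\delta^2<1$, then $\rho=n^{-1/2}$, and $\hat\gamma_0$ suffices by (A.2). If $\mathcal E<\log n$, then $r_a(\mathcal E/\log^2n)=an^{-1/2}$ because $\Gamma\ge1$, and $\hat\gamma_0$ again suffices. We may therefore assume the hypotheses of Lemma 4.

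We claim that the expression in braces in (2.4) is at most $C\,\Gamma(\lambda\Delta)\log^2n$. Subadditivity of $\sqrt\psi$ gives $\psi(2t)\le4\psi(t)$. Hence doubling $\omega$ cannot decrease $\omega^2/\psi(\omega\Delta)$. Each frequency in the definition of $w_l$ satisfies $0<|\omega|\le2J$. There are thus integers $j\ge0$ and $K<k\le2K$ such that $2^j|\omega|/\lambda\in[k-1,k]$, and then
$$
\frac{\omega^2}{K^2\psi(\omega\Delta)}\le\frac{4\lambda^2}{\psi_k(\lambda\Delta)}.
$$
This proves $\max_lw_l\le C\max_k\psi_k(\lambda\Delta)^{-1}$.

For $|l|\ge3$, apply the same inequality at a frequency attaining $w_l$. Such frequencies have $|\omega|\ge R$, so only $O(\log n)$ values of $j$ occur. A given pair $(j,k)$ confines $|\omega|$ to an interval of length at most $\lambda$, and so arises from $O(1)$ values of $l$. Bounding the five remaining terms by the maximum, we obtain
$$
\sum_lw_l\le C\log n\sum_k\psi_k(\lambda\Delta)^{-1}.
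$$
Since $W\le R\log n\sum_lw_l$ and $R=O(\log n)$, the claim follows.

On the event in Lemma 4, the vector $\Delta=b_0-\hat\gamma_1$ is zero or violates (2.4). In both cases $\mathcal E/\log^2n\le C\,\Gamma(\lambda\Delta)$ and $|\lambda\Delta|\le2\lambda a_0n^{-1/2}$. For large $a$ this gives $|\Delta|\le r_a(\mathcal E/\log^2n)$. Finally, $|b_0-\gamma|\le1/N\le\rho$, and (A.2) absorbs this term. ∎

**Proof of Theorem 4.** (i) If $\mathcal E=O(\sqrt K)$, then $r_a(\mathcal E)=an^{-1/2}$ for large $a$, because $\Gamma\ge\sqrt K$. Theorem 1 and Lemma 3(a) give the first assertion.

For the second, use the prior (A.11) with $p_k=1/K$ and $\omega_k=k/\ell$. As before, it gives $\mathcal G(\delta)$ probability tending to one. Take $\lceil n^\epsilon\rceil$ equally spaced values of $\gamma$ on a segment of length $n^{-1/2}$ starting at the origin. Given the covariates, compare each mixture with the normal law having means $T_{ij}$ and covariance $V+\theta^2I$.

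The diagonal entries of the two covariance matrices agree. By (A.8), each other entry of their difference has mean square at most $C\theta^4/K$. Thus (A.9) bounds each divergence by
$$
C(1+\mathcal E^2/K)=o(\log n).
$$
This also bounds the mutual information between the data and a uniformly chosen hypothesis. By Fano's inequality, the probability of identifying that hypothesis tends to zero. The spacing is of order $n^{-1/2-\epsilon}$, as required.

(ii) and (iii). Here $\mathcal E/\sqrt K\to\infty$. Hence $\rho=\rho_0=o(1/K)$, and the hypotheses of Lemma 4 hold. It suffices to prove that every $\Delta$ with
$$
\eta/(4K)\le|\Delta|\le2a_0n^{-1/2}
$$
is resolvable. Lemma 4 will then give $|\hat\gamma_1-\gamma|\le\eta/(2K)$ with probability at least $1-\epsilon$. Lemma 3(b) gives the upper bound, and Theorem 3 gives the lower bound.

Fix such a $\Delta$, and let the design have type $D$. By (A.1), frequencies with $|\omega\Delta|\le1$ contribute at most $C/(K|\Delta|)^2\le C$ to $w_l$. The others contribute at most $CQ^{2/D}$. Hence $\max_lw_l\le CQ^{2/D}$.

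Let $x$ exceed a large constant. If $w_l>x$, the interval $[lR-2R,lR+2R]$ meets the set
$$
\Omega_x=\{\omega:\ |\omega|\le2J,\ |\omega\Delta|>1,\ \psi(\omega\Delta)\le4\lambda^2/x\}.
$$
For $\omega,\omega'\in\Omega_x$, subadditivity gives $\psi\{(\omega-\omega')\Delta\}\le C/x$. By (A.1) and the type condition,
$$
|\omega-\omega'|\le Cx^{-1/2}/|\Delta|\qquad\text{or}\qquad|\omega-\omega'|\ge cx^{D/2}/|\Delta|.
$$
Every point of $\Omega_x$ is also at distance at least $cx^{D/2}/|\Delta|$ from zero. Consequently, $\Omega_x$ is covered by at most $CK|\Delta|x^{-D/2}$ intervals of length $Cx^{-1/2}/|\Delta|$. Therefore
$$
R\,\#\{l:w_l>x\}\le C\big(RQx^{-D/2}+Kx^{-(D+1)/2}\big).
$$
For $r=1,2$, integration gives
$$
R\sum_lw_l^r\le CK+C\int_1^{CQ^{2/D}}x^{r-1}\big(RQx^{-D/2}+Kx^{-(D+1)/2}\big)\,dx. \tag{A.12}
$$

If $D=4$ and $r=2$, the right side is at most $C(K+RQ\log n)\le CK$. Since $Rl_0\le CK$, we get $W\le CK$. Also $\log n\max_lw_l\le C\sqrt Q\log n\le C\sqrt K$. Thus (2.4) holds under the assumptions of (ii).

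If $D\ge1$ and $r=1$, the right side of (A.12) is at most $C(K\log n+Q^{2/D}\log^2n)$. The expression in braces in (2.4) is then at most $C(\sqrt K+Q^{2/D})\log^2n$. This proves (iii). ∎

**Proof of Theorem 5.** The rate $n^{-1/2}$ is always attainable, by Lemma 3(a).

(i) Let $e$ be the relevant coordinate vector and $h$ the step of the progression. Then $\psi(2\pi je/h)=0$ for every integer $j$. Since $Q\to\infty$, some $2\pi j/h$ lies in $[Q,2Q]$. Hence $\Gamma(n^{-1/2}e)=\infty$, and Theorem 1 applies.

(ii) We use Dirichlet's box principle. Write the design points as $x_0,\dots,x_{L-1}$, allowing repetitions. Put $\beta=C_3Q^{-1/D}$ for a large constant $C_3$. Partition the torus of dimension $L-1$ into at most $(2/\beta)^{L-1}$ boxes of side at most $\beta$, and consider the map
$$
t\longmapsto\big(t^T(x_l-x_0)/2\pi\big)_{1\le l<L}\pmod1.
$$
The preimage in $[0,Q]^q$ of some box has volume at least $Q^q(\beta/2)^{L-1}$. Any two points $t',t''$ of this preimage satisfy $\psi(t'-t'')\le C\beta^2$.

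If its diameter were at most one, (A.1) would bound the diameter by $C\beta$ and the volume by $C\beta^q$. This is impossible for large $C_3$, because $Q^q\beta^{L-1-q}=C_3^{qD}$. Hence there is a vector $t$ with
$$
1\le|t|\le\sqrt q\,Q,\qquad \psi(t)\le CQ^{-2/D}.
$$
For $\Delta=t/K$ we have $1/K\le|\Delta|\le\sqrt{q/n}$ and $\Gamma(\Delta)\ge cQ^{2/D}$. Theorem 1 gives the first assertion. If the design has type $D$, the bound on $\psi(t)$ forces $|t|\ge cQ$, so $|\Delta|\ge cn^{-1/2}$. This gives the second.

(iii) For all positive integers $p$ and $q$, there is a real $p\times q$ matrix $\mathbf A$ such that
$$
\operatorname{dist}(\mathbf Ak,\mathbb Z^p)\ge c|k|^{-q/p}\qquad\text{for all }k\in\mathbb Z^q\setminus\{0\}.
$$
These are the badly approximable matrices; see Schmidt (1969). For $p=q=1$, one may take $\mathbf A=\sqrt2$.

Take $p=L-q-1$. Use the origin, the $q$ coordinate vectors and the rows of $\mathbf A$, all multiplied by a constant $h>0$ that places them in the unit ball. Balanced allocation on these points has a nondegenerate covariance matrix. Given $|t|\ge1$, put $y=ht/(2\pi)$ and let $k$ be a nearest integer vector. Comparing each design point with the origin gives
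$$
\psi(t)\ge c\{|y-k|^2+\operatorname{dist}(\mathbf Ay,\mathbb Z^p)^2\}\ge c'\{|y-k|^2+\operatorname{dist}(\mathbf Ak,\mathbb Z^p)^2\}.
$$
This is bounded away from zero if $k=0$, and is at least $c|t|^{-2/D}$ otherwise. The design therefore has type $D$.

Finally, the characteristic function of a density has modulus bounded away from one on $\{|t|\ge1\}$. Hoeffding's inequality on a net of polynomial size shows that the empirical characteristic function converges to it almost surely, uniformly on $|t|\le K$. Hence $\psi\ge c$ on $1\le|t|\le K$, which implies type 4. The covariance condition follows from the strong law of large numbers. ∎

**Proof of Corollary 1.** Note that $m/m^*\asymp\mathcal E/\sqrt{K\log n}$. For $L=5q+1$ we have $D=4$, so the first assertion follows from Theorems 5(iii) and 4(ii).

For $L=5q$ we have $D=4-1/q$ and $\mathcal E\asymp Q^{2/D}$. By Theorem 5(ii), $1/K$ is a lower rate. On the other hand,
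$$
(\mathcal E/\sqrt K)^{2D}\asymp K^{1/q}/n^2\ge n^{\epsilon/q}.
$$
Together with (3.2), this gives $m/m^*\ge n^c$ and $\rho\le n^{-c}/K$ for some $c>0$. ∎
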